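\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand\C{\mathbb{C}}
\newcommand\Z{\mathbb{Z}}
\newcommand\T{\mathbb{T}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\lt{\mathfrak{t}}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\Lie{Lie}
\DeclareMathOperator\supp{supp}
\DeclareMathOperator\Sym{Sym}

\title[Blind phase retrieval for orbit frames]{Signal recovery from blind phaseless orbit frame measurements for arbitrary irreducible groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
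We consider the recovery of a signal $x\in\C^N$ and an unknown kernel $u\in\C^N$ from the magnitudes $|x^*gu|$, where $g$ runs over a compact group acting irreducibly on $\C^N$.
For every such group, finite or infinite, in dimension $N\geq143$, we prove that fewer than $12N$ magnitudes determine a generic pair $(x,u)$ up to an explicit group of trivial ambiguities.
At least $4N-3$ magnitudes are necessary, and $4N-2$ suffice when the group is connected.
If the kernel is known, fewer than $4N$ suffice.
The proof rests on a general theorem: in any sufficiently redundant algebraic signal model, every generic ambiguity comes from conjugating a factor of the model, as in the zero flipping of Fourier phase retrieval.
\end{abstract}
\maketitle

\section{Introduction}

Let $H\subset U(N)$ be a compact group. A \emph{kernel} $u\in\C^N$ generates the \emph{orbit frame} $\{gu:g\in H\}$, and a signal $x\in\C^N$ is measured through the coefficients
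\begin{equation}\label{eq.model}
a_g(x,u)=x^*gu,\qquad g\in H.
\end{equation}
When $H$ is the finite Heisenberg group, the numbers $|a_g(x,u)|$ are the magnitudes of the periodic short-time Fourier transform (STFT) of $x$ with window $u$.

We ask what the magnitudes $|a_g(x,u)|$ determine, and how many of them are needed. We treat the case where the kernel is known and the blind case, where it must be recovered together with the signal. Our only assumptions are that $H$ acts irreducibly and that $N\geq143$. In both cases we show that $O(N)$ magnitudes determine generic data up to trivial ambiguities, with constants that do not depend on the group. We know of no earlier blind uniqueness theorem for a general class of groups, even one that uses the entire orbit.

Section~\ref{sec.main} states the results and Section~\ref{sec.proofs} proves them, with two propositions deferred to the appendices. Section~\ref{sec.further} describes what remains open. The results concern uniqueness only, and we make no claim about algorithms or stability.

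\medskip\noindent\textbf{Motivation.}
Bendory, Cheng and Edidin~\cite{BCE} proved that a generic signal is determined by fewer than $4N$ phaseless periodic STFT measurements, and by fewer than $4N+2W$ when the window, of length $W$, is unknown. The blind case models ptychography, where the illumination is usually estimated along with the specimen. In~\cite[Section~5]{BCE} they proposed the same problem for orbit frames of compact groups, with a possibly unknown kernel, and asked for frames of size $O(N)$ that determine generic vectors. We solve this problem for all irreducible actions of dimension at least $143$.

The proof in~\cite{BCE} uses the time sections of the STFT. Each section is a one-dimensional Fourier problem, whose ambiguities are found by factoring a polynomial. A general group has no such sections. If it is finite, there is also nothing to factor, since its ring of functions is a product of fields. Our approach is to factor the \emph{variety} of all coefficient vectors with respect to the entry-wise product.

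\medskip\noindent\textbf{The phase retrieval problem for orbit frames.}
For unstructured frames, $2N$ generic measurements determine a generic signal~\cite{Balan}, and no smaller frame does~\cite{Xu}. For Fourier measurements, the ambiguities are governed by the factorization of a polynomial: there are many in one dimension~\cite{BP}, and generically only trivial ones in higher dimensions~\cite{Hayes}.

Work on orbit frames has mostly assumed a known kernel and has aimed to recover every signal from the whole orbit. It has proceeded through particular classes of groups, including Gabor frames~\cite{BF}, projective representations of abelian groups~\cite{Li}, affine groups over prime fields~\cite{BFO}, nilpotent groups~\cite{FO} and wavelet groups~\cite{Fuhr}. Blind uniqueness has been proved for the STFT and for ptychography~\cite{BCE,BEE,FC}.

\section{Main results}\label{sec.main}

Throughout, a property of pairs $(x,u)$ is \emph{generic} if it holds outside the zero set of a non-zero polynomial in the real and imaginary parts of $x$ and $u$. We start with a known kernel.

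\begin{theorem}[Known kernel]\label{thm.known}
Let $H\subset U(N)$ be a compact group acting irreducibly, with $N\geq143$. There is a set $S\subset H$ with $|S|\leq 4N-4$ and the following property. For generic $(x,u)$, every $x'$ satisfying $|a_g(x',u)|=|a_g(x,u)|$ for all $g\in S$ equals $x$ up to a global phase.
\end{theorem}

When the kernel is unknown, there are further unavoidable ambiguities.

\begin{definition}\label{def.trivial}
Let $\alpha,\beta\in\C$ satisfy $|\alpha\beta|=1$, and let $J$ be a unitary or antiunitary operator on $\C^N$. The \emph{trivial ambiguities} are the maps
\begin{align*}
(x,u)&\mapsto(\alpha Jx,\ \beta Ju), &&\text{where } J^{-1}gJ\in S^1g \text{ for all } g\in H,\\
(x,u)&\mapsto(\alpha Ju,\ \beta Jx), &&\text{where } J^{-1}gJ\in S^1g^{-1} \text{ for all } g\in H.
\end{align*}
\end{definition}

They form a three-dimensional group with at most $4N^2$ components (Proposition~\ref{prop.group}). Our main result says that there are no other ambiguities.

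\begin{theorem}[Unknown kernel]\label{thm.blind}
Let $H\subset U(N)$ be a compact group acting irreducibly, with $N\geq143$. There is a set $S\subset H$ with
\[
|S|\leq 12N-12
\]
and the following property. For generic $(x,u)$, every pair $(x',u')$ satisfying $|a_g(x',u')|=|a_g(x,u)|$ for all $g\in S$ is obtained from $(x,u)$ by a trivial ambiguity. If $H$ is connected, one can take $|S|\leq 4N-2$.
\end{theorem}

Modulo trivial ambiguities, a pair has $4N-3$ real parameters, so at least $4N-3$ measurements are necessary. Theorem~\ref{thm.blind} is therefore optimal up to a factor smaller than three for all groups, and up to one measurement for connected groups.

\begin{remark}
Apart from the statement about connected groups, the proofs use only that $H$ is a compact subset of $U(N)$ containing the identity, and is the support of a probability measure satisfying the orthogonality relation~\eqref{eq.schur}. This holds, for example, for the set of products $MP$, where $M$ is a modulation and $P$ lies in a transitive group of permutation matrices. The theorems thus cover coded diffraction with permuted copies of one unknown mask, an instance of the model singled out in~\cite[Section~5]{BCE}.
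\end{remark}

Both theorems follow from a result about arbitrary algebraic models. Let $E$ be a finite set of measurements, and let $\T=(\C^*)^E/\C^*$ be the torus of nowhere vanishing vectors up to scale, with the entry-wise product. A \emph{model} is an irreducible closed subvariety $Y\subset\T$, and $\overline Y$ denotes its complex conjugate. The \emph{Hadamard product} $Y_1\cdots Y_m$ is the closure of the set of products $y_1\cdots y_m$ with $y_i\in Y_i$. We call $Y=Y_1\cdots Y_m$ a \emph{factorization} if $\dim Y=\sum_i\dim Y_i$.

For a subtorus $T\subset\T$, let $f_Y(T)$ be the dimension of a generic fiber of the map from $Y$ to its image in $\T/T$. We say that $Y$ is \emph{$k$-redundant} if
\[
\dim T\geq k\,f_Y(T)\qquad\text{for every subtorus } T.
\]
For $T=\T$ this says that there are more than $k\dim Y$ measurements.

\begin{theorem}[Algebraic models]\label{thm.flip}
Let $Y\subset\T$ be a $6$-redundant model and let $a\in Y$ be generic. If $a'\in Y$ satisfies $a'\overline{a'}=a\overline a$, then there are models $Y_1,Y_2$ containing $1$ and factorizations
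\[
a^{-1}Y=Y_1Y_2,\qquad (a')^{-1}Y=Y_1\overline{Y_2}.
\]
\end{theorem}

Here generic means outside the zero set of a polynomial in $a$ and $\overline a$ that does not vanish identically on $Y$. Conversely, such factorizations give the magnitude-preserving correspondence $ay_1y_2\mapsto a'y_1\overline{y_2}$. For the one-dimensional Fourier transform, $Y$ is a product of lines, one for each root, and this correspondence is zero flipping.

The proof of Theorem~\ref{thm.flip} has two steps. Ax's theorem~\cite{Ax} converts redundancy into a statement about the dimension of Hadamard products. That statement forces any two factorizations of $Y\overline Y$ to have a common refinement. To obtain Theorem~\ref{thm.blind}, we show that the model defined by~\eqref{eq.model} is $6$-redundant and has no non-trivial factorization. A degree bound then reduces the number of measurements.

\section{Proofs}\label{sec.proofs}

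\subsection{Preliminaries}

\subsubsection{Notation for the orbit measurements}\label{sec.notation}
Let $M_N$ be the space of complex $N\times N$ matrices with the Hilbert--Schmidt norm. Schur's orthogonality relation states that
\begin{equation}\label{eq.schur}
\int_H|\tr(Qg)|^2\,d\mu(g)=\frac{\|Q\|^2}{N},\qquad Q\in M_N,
\end{equation}
where $\mu$ is Haar measure. The integrand is a linear function of $g\otimes\overline g$. Since $\mu$ has full support, the mean of $g\otimes\overline g$ lies in the relative interior of the convex hull of these tensors. It is therefore a convex combination, with positive weights, of finitely many distinct such tensors that span all the others.

We obtain a finite set $E\subset H$ of pairwise non-proportional matrices, and positive weights $\mu_g$ with sum one, for which~\eqref{eq.schur} still holds. From now on $\mu$ denotes this measure on $E$. By the spanning property, the magnitudes $|a_g(x,u)|$ for $g\in E$ determine those for all $g\in H$.

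We identify $M_N$ with a subspace of $\C^E=L^2(\mu)$ by $Q\mapsto(\tr(Qg))_{g\in E}$. By~\eqref{eq.schur}, this map is a multiple of an isometry. The vector $a(x,u)=(a_g(x,u))_{g\in E}$ corresponds to the matrix $ux^*$. Hence the non-zero coefficient vectors, up to scale, form a Segre variety
\[
V\cong\PP^{N-1}\times\PP^{N-1}\subset\PP(\C^E)
\]
of dimension $n=2N-2$. Our model is $V^\circ=V\cap\T$. We record two consequences of~\eqref{eq.schur}:
\begin{equation}\label{eq.support}
\mu_g\leq N^{-2}\quad(g\in E),\qquad\qquad\mu(\supp a)\geq N^{-1}\quad(a\in V).
\end{equation}
For the first, take $Q=g^*$. For the second, take $Q=ux^*$ and use $|x^*gu|\leq\|x\|\|u\|$.

\subsubsection{Terminology from algebraic geometry}
The Lie algebra of $\T$ is $\lt=\C^E/\C1$. At a smooth point $y$ of a model $Y$ we write $\lt_yY=y^{-1}T_yY\subset\lt$. In these terms the differential of multiplication is addition. By generic smoothness,
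\begin{equation}\label{eq.tangent}
\dim(Y_1\cdots Y_k)=\dim\sum_i\lt_{y_i}Y_i,\qquad f_Y(T)=\dim(\lt_yY\cap\Lie T)
\end{equation}
for generic points $y_i$ and $y$.

Let $X=Y_1\cdots Y_m$ be a factorization. A point $(y_1,\ldots,y_m)$ is \emph{regular} if each $y_i$ is a smooth point of $Y_i$, the product is a smooth point of $X$, and multiplication is a local biholomorphism there. The other points form a set of dimension less than $\dim X$. Hence \emph{every} preimage of a generic point of $X$ is regular. A model of positive dimension is \emph{prime} if it has no factorization into two models of positive dimension.

\subsubsection{Discarding measurements}
The following elementary lemma gives our bounds on $|S|$. Its second part is a form of the usual count of dimension plus one for analytic families of measurements; compare~\cite{DG}.

\begin{lemma}\label{lem.subsample}
Let $Z$ be a geometrically irreducible affine variety of dimension $d$ and degree $\Delta$ over a field $k$ of characteristic zero. Let $(m_g)_{g\in H}$ be linear forms on $Z$, generating a field $K\subset k(Z)$. Then at most $d+\log_2\Delta$ of them generate $K$ over $k$. If $k=\C$, $H$ is connected and $m_g$ is real analytic in $g$, then at most $d+1$ of them do.
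\end{lemma}

\begin{proof}
Choose among the $m_g$ a transcendence basis of $K$, and let $K_0$ be the field it generates. Extend it by coordinate functions $t$ to a transcendence basis of $k(Z)$. By B\'ezout's theorem,
\[
[K:K_0]=[K(t):K_0(t)]\leq[k(Z):K_0(t)]\leq\Delta.
\]
Adjoining a form that is not in the current field divides the remaining degree by at least two. This proves the first claim.

There are finitely many fields $K'$ with $K_0\subset K'\subsetneq K$. In the connected case, each set $\{g:m_g\in K'\}$ is a proper real analytic subset of $H$. Any $g$ outside their union satisfies $K=K_0(m_g)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.flip}}

\subsubsection{Step 1. The dimension of a Hadamard product}
The following proposition is proved in Appendix~\ref{app.ax}. For the product $Y\overline Y$ it follows from the formula of Draisma, Rau and Yuen for the dimension of an amoeba~\cite{DRY}. Hadamard products of linear spaces are studied in~\cite{Bernstein,BCK}.

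\begin{proposition}\label{prop.dimension}
If $Y$ is $k$-redundant and each of $Y_1,\ldots,Y_k$ equals $Y$ or $\overline Y$, then $\dim(Y_1\cdots Y_k)=k\dim Y$.
\end{proposition}

\subsubsection{Step 2. Two factorizations have a common refinement}
In logarithmic coordinates, a factorization exhibits a variety as a translation manifold. Hypersurfaces can be translation manifolds in two unrelated ways, as in the classical work of Lie and Wirtinger (see~\cite{Little}). The next proposition rules this out when there is enough room.

\begin{proposition}\label{prop.refine}
Let $X$ be a model with $\dim(XXX)=3\dim X$. Let $X=Y_1Y_2=Z_1Z_2$ be two factorizations, both having $(1,1)$ as a regular point. Then $Y_i\cap Z_j$ has a unique irreducible component $X_{ij}$ through $1$, and
\[
Y_i=X_{i1}X_{i2},\qquad Z_j=X_{1j}X_{2j}
\]
are factorizations.
\end{proposition}

\begin{proof}
Every $p\in X$ near $1$ can be written as $p=y_1(p)y_2(p)=z_1(p)z_2(p)$, where $y_i(p)\in Y_i$ and $z_j(p)\in Z_j$ are near $1$ and holomorphic in $p$. The differentials of $y_1$ and $z_1$ at $p$ are projections $P$ and $Q$ of the space $\lt_pX$. We first show that $P$ and $Q$ commute.

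For a permutation $\pi$ of $\{1,2,3\}$, consider the germ of a biholomorphism of $X\times X\times X$ at $(p,p,p)$ given by
\[
(p_i)_{i=1}^3\longmapsto\big(y_1(p_{\pi(i)})\,y_2(p_i)\big)_{i=1}^3,
\]
and the analogous germ defined by $z_1,z_2$. All these germs preserve the product $p_1p_2p_3$. By hypothesis, the product map is generically finite onto its image. Finitely many distinct germs that preserve it send a suitable nearby point to distinct points of a generic fiber. So our germs generate a \emph{finite} group, and the same is true of their differentials on $\lt_pX\otimes\C^3$. For the transposition $(ij)$, these differentials are
\[
1-P\otimes\rho\rho^T\quad\text{and}\quad1-Q\otimes\rho\rho^T,\qquad\rho=e_i-e_j.
\]

On $\lt_pX\otimes\rho$ they act as the involutions $1-2P$ and $1-2Q$. A finite group generated by two involutions is dihedral, so $\lt_pX$ is a direct sum of irreducible invariant subspaces of dimension at most two. Suppose that $P$ and $Q$ do not commute. Then some summand $\Pi$ is a plane. On $\Pi$, both projections have rank one, and $(1-2P)(1-2Q)$ has eigenvalues $\zeta^{\pm1}$ for a root of unity $\zeta\neq\pm1$. Taking traces gives
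\[
c:=\tr(PQ|_\Pi)=\frac{2+\zeta+\zeta^{-1}}4.
\]
All Galois conjugates of $c$ lie in the open interval $(0,1)$, so $c$ is not an algebraic integer. Now take $\rho=e_1-e_2$ and $\sigma=e_2-e_3$. The operator $(1-P\otimes\rho\rho^T)(1-Q\otimes\sigma\sigma^T)$ has finite order, so its trace on $\Pi\otimes\C^3$ is an algebraic integer. That trace is $6-2-2+c$, a contradiction. Hence $PQ=QP$ at every $p$ near $1$.

At points of $Y_1$ near $1$, the space $\lt_pY_1$ is the range of $P$. So the restrictions of $z_1$ and $z_2$ to $Y_1$ have the ranks of the projections $QP$ and $(1-Q)P$. These ranks are constant and add up to $\dim Y_1$. The images are therefore smooth germs $A_j\subset Z_j$, and $A_1A_2$ is a smooth germ of dimension $\dim Y_1$ that contains the germ of $Y_1$. Thus $A_1A_2=Y_1$ near $1$, and in particular $A_j\subset Y_1\cap Z_j$. The reverse inclusion holds because $z_j$ is the identity on $Z_j$. So $Y_1\cap Z_j$ is the smooth germ $A_j$ near $1$, and taking Zariski closures gives the factorization $Y_1=X_{11}X_{12}$. The other three follow by symmetry.
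\end{proof}

\subsubsection{Step 3. Conclusion}
Let $X=Y\overline Y$. By Proposition~\ref{prop.dimension}, this is a factorization and $\dim(XXX)=3\dim X$. The pairs $(a,\overline a)$ are Zariski dense in $Y\times\overline Y$. So for generic $a$, every preimage of $a\overline a$ is regular, including $(a',\overline{a'})$. Apply Proposition~\ref{prop.refine} to
\[
(a\overline a)^{-1}X=(a^{-1}Y)\,\overline{(a^{-1}Y)}=((a')^{-1}Y)\,\overline{((a')^{-1}Y)}.
\]
We get $a^{-1}Y=X_{11}X_{12}$ and $(a')^{-1}Y=X_{11}X_{21}$. By their definition, $X_{21}=\overline{X_{12}}$. This proves Theorem~\ref{thm.flip}.\qed

\subsection{Proof of Theorem~\ref{thm.blind}}

\subsubsection{The group of ambiguities}

\begin{proposition}\label{prop.group}
The trivial ambiguities preserve all the magnitudes $|a_g(x,u)|$. Up to scalars, there are at most $N^2$ operators $J$ of each of the four kinds in Definition~\ref{def.trivial}.
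\end{proposition}

\begin{proof}
We have $|a_g(Jx,Ju)|=|x^*J^{-1}gJu|$ and $|a_g(Ju,Jx)|=|u^*J^{-1}gJx|$. Since $|u^*g^{-1}x|=|x^*gu|$, the first claim follows.

If $J_1,J_2$ are of the same kind, then $J_1J_2^{-1}$ is a unitary joint eigenvector of the maps $Q\mapsto gQg^{-1}$ on $M_N$. Two such eigenvectors with the same eigenvalues are proportional, by Schur's lemma. There are at most $N^2$ joint eigenspaces.
\end{proof}

\subsubsection{The model $V^\circ$ is redundant}
This is the only step that needs $N$ to be large.

\begin{proposition}\label{prop.spread}
For every linear subspace $R\subset\lt$ and generic $a\in V^\circ$,
\[
\dim(\lt_aV^\circ\cap R)\leq\frac{2\dim R}{\sqrt{N+1}}.
\]
In particular, $V^\circ$ is $6$-redundant when $N\geq143$.
\end{proposition}

\begin{proof}
Identify $\lt$ with the functions of mean zero in $L^2(\mu)$. Let $x,u$ be independent uniformly distributed unit vectors, and put $a_g=\sqrt N\,x^*gu$. The tangent space at $a$ of the cone over $V$ is the sum of the spaces $\{uv^*:v\in\C^N\}$ and $\{vx^*:v\in\C^N\}$. Let $\Pi_1,\Pi_2$ be the orthogonal projections of $L^2(\mu)$ onto them. These projections commute, so every tangent vector $b$ satisfies
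\begin{equation}\label{eq.proj}
\|b\|^2\leq\|\Pi_1b\|^2+\|\Pi_2b\|^2.
\end{equation}

Fix $\delta\in\lt$. The $N$ functions $g\mapsto\sqrt N(gu)_i$ are an orthonormal basis of the range of $\Pi_1$. Hence
\[
\|\Pi_1(\delta a)\|^2=N\sum_{g,h}\mu_g\mu_h\,\delta_g\overline{\delta_h}\;a_g\overline{a_h}\;u^*g^*hu.
\]
We have $\EE_x\,a_g\overline{a_h}=u^*h^*gu$ and $\EE_u|u^*g^*hu|^2=(N+|\tr(g^*h)|^2)/(N(N+1))$. Since $\delta$ has mean zero,
\begin{equation}\label{eq.upper}
\EE\|\Pi_1(\delta a)\|^2=\frac1{N+1}\sum_{g,h}\mu_g\mu_h\,\delta_g\overline{\delta_h}\,|\tr(g^*h)|^2\leq\frac{\|\delta\|^2}{N+1}.
\end{equation}
The inequality uses $2|\delta_g\delta_h|\leq|\delta_g|^2+|\delta_h|^2$ and $\sum_h\mu_h|\tr(g^*h)|^2=1$, which is a case of~\eqref{eq.schur}. The same bound holds for $\Pi_2$, with the roles of $x$ and $u$ exchanged.

Let $r=\dim R>0$. Almost surely, $U=\lt_aV^\circ\cap R$ has its generic dimension $f$. Choose orthonormal bases $\delta_1,\ldots,\delta_r$ of $R$ and $\eta_1,\ldots,\eta_f$ of $U$, and put $k_R=\sum|\delta_i|^2$ and $k_U=\sum|\eta_j|^2$. Since $U\subset R$, we have $k_U\leq k_R$ pointwise. Each $\eta_ja$ is a tangent vector, so by~\eqref{eq.proj},
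\[
\int|a|^2k_U\,d\mu\leq\sum_{l=1,2}\sum_j\|\Pi_l(\eta_ja)\|^2\leq\sum_{l=1,2}\sum_i\|\Pi_l(\delta_ia)\|^2.
\]
By~\eqref{eq.upper}, the expectation of the right side is at most $2r/(N+1)$.

On the other hand, for every $\lambda\geq0$,
\[
\int|a|^2k_U\,d\mu\geq\lambda f-\int(\lambda-|a|^2)_+\,k_R\,d\mu.
\]
For each $g$, the random variable $|a_g|^2/N$ has density $(N-1)(1-s)^{N-2}$ on $[0,1]$. So the density of $|a_g|^2$ is at most one, and $\EE(\lambda-|a_g|^2)_+\leq\lambda^2/2$. Since $k_R$ is not random, we obtain $\lambda f-r\lambda^2/2\leq2r/(N+1)$. Taking $\lambda=f/r$ gives $f^2\leq4r^2/(N+1)$. The last claim follows from~\eqref{eq.tangent}.
\end{proof}

\subsubsection{Recovery from the whole orbit}\label{sec.whole}
The following proposition is proved in Appendix~\ref{app.prime}.

\begin{proposition}\label{prop.prime}
For $N\geq143$, the model $V^\circ$ is prime.
\end{proposition}

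Let $(x,u)$ be generic, and suppose that $a=a(x,u)$ and $a'=a(x',u')$ have the same magnitudes on $E$. Apply Theorem~\ref{thm.flip} to $V^\circ$. By Proposition~\ref{prop.prime}, one of $Y_1,Y_2$ is the point $1$. So one of the maps
\[
b\mapsto(a'/a)\,b,\qquad b\mapsto(a'/\overline a)\,\overline b
\]
of $\C^E$ carries $V$ onto itself. Call this map $\Theta$. It sends $a$ to $a'$ and preserves the magnitudes of every vector.

The map $\Theta$ restricts to a linear or antilinear bijection of $M_N$ that preserves matrices of rank one. A linear bijection with this property has the form $Q\mapsto CQD$ or $Q\mapsto CQ^TD$~\cite{MM}. It follows that $\Theta$ is induced by a map
\[
(x,u)\mapsto(Ax,Bu)\qquad\text{or}\qquad(x,u)\mapsto(Au,Bx),
\]
where $A$ and $B$ are invertible, and both linear or both antilinear. This map preserves the magnitudes of all pairs on $E$, and hence on $H$. Let $\epsilon=1$ in the first case and $\epsilon=-1$ in the second. Writing $A^*$ for the linear or antilinear adjoint, we get $|v^*A^*gBw|=|v^*g^\epsilon w|$ for all $v,w$. Therefore $A^*gB\in S^1g^\epsilon$ for all $g\in H$.

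Taking $g=1$ gives $A^*\in S^1B^{-1}$, and so $B^{-1}gB\in S^1g^\epsilon$. Then $B^*B=(gB)^*(gB)=g^{-\epsilon}B^*Bg^\epsilon$, so $B^*B$ is scalar by Schur's lemma. Thus $B=\beta J$ and $A=\alpha J$ as in Definition~\ref{def.trivial}. Finally, $a'$ determines $(x',u')$ up to the maps $(x',u')\mapsto(\gamma x',u'/\overline\gamma)$, which are trivial ambiguities. So $(x',u')$ is obtained from $(x,u)$ by a trivial ambiguity.

\subsubsection{Recovery from $12N-12$ measurements}\label{sec.count}
Each $|a_g(x,u)|^2$ is a linear form $m_g$ in the tensor $\overline x\otimes u\otimes x\otimes\overline u$. These tensors are Zariski dense in the cone $Z$ of decomposable tensors in $(\C^N)^{\otimes4}$. This cone has dimension $4N-3$ and degree
\[
\frac{(4N-4)!}{((N-1)!)^4}<4^{4N-4}.
\]
Lemma~\ref{lem.subsample} gives a set $S$ with at most $(4N-3)+(8N-9)=12N-12$ elements, or at most $4N-2$ if $H$ is connected, such that $m_S=(m_s)_{s\in S}$ generates the same field as all the $m_g$. So there are polynomial identities
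\[
q(m_S)\,m_g=p_g(m_S),\qquad g\in E,
\]
valid on all of $Z$, with $q(m_S)$ not identically zero. For generic $(x,u)$ we have $q(m_S)\neq0$. Any pair with the same magnitudes on $S$ then has the same magnitudes on $E$, and Section~\ref{sec.whole} applies. This proves Theorem~\ref{thm.blind}.\qed

\subsection{Proof of Theorem~\ref{thm.known}}
Treat $u$ and $\overline u$ as independent variables and let $k=\C(u,\overline u)$. Over $k$, each $m_g$ is a linear form in $\overline x\otimes x$. The cone of rank-one matrices has dimension $2N-1$ and degree $\binom{2N-2}{N-1}<4^{N-1}$. Lemma~\ref{lem.subsample} gives a set $S$ with $|S|\leq4N-4$.

As in Section~\ref{sec.count}, for generic $(x,u)$, every $x'$ that matches the magnitudes on $S$ also matches them on $E$. By Section~\ref{sec.whole}, $(x',u)$ is the image of $(x,u)$ under a trivial ambiguity. There are finitely many $J$ up to scalars. For generic $(x,u)$, the vector $u$ is not proportional to any $Jx$, and it is proportional to $Ju$ only when $J$ is a scalar. Hence $x'\in S^1x$.\qed

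\section{Small dimensions and reducible actions}\label{sec.further}

Some restriction on $N$ is needed in Theorem~\ref{thm.blind}: the Pauli group on $\C^2$ gives four distinct magnitudes for five parameters. The value $143$ comes from the estimate in Proposition~\ref{prop.spread}, and we do not expect it to be sharp. We also do not know whether $4N-2$ measurements suffice for all finite groups of large dimension.

Theorem~\ref{thm.blind} does not cover reducible actions, or kernels with prescribed support such as the short windows of~\cite{BCE}. Theorem~\ref{thm.flip} is available for these models as well. To apply it, one must verify redundancy and determine the factorizations of the model.

\appendix

\section{Proof of Proposition~\ref{prop.dimension}}\label{app.ax}

We use Ax's theorem~\cite[Theorem~3]{Ax} in the following form. If holomorphic functions $\xi_1,\ldots,\xi_r$ on a connected complex manifold are linearly independent over $\mathbb Q$ modulo constants, then $\C(\xi_1,\ldots,\xi_r,e^{\xi_1},\ldots,e^{\xi_r})$ has transcendence degree at least $r$ plus the rank of their Jacobian. The next lemma applies it in the manner of the theory of anomalous subvarieties~\cite{BMZ}. A point is \emph{very general} if it avoids a given countable union of proper subvarieties. Recall that a torus has countably many subtori.

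\begin{lemma}\label{lem.ax}
Let $Y$ be a model and $W\subset\lt$ a linear subspace. Let $d$ be the generic dimension of $\lt_yY\cap W$. Then some subtorus $T$ satisfies
\[
d\leq f_Y(T)+\dim(W\cap\Lie T)-\dim T.
\]
\end{lemma}

\begin{proof}
Let $y_0\in Y$ be very general. Near $y_0$, the map $y\mapsto\log(y/y_0)\bmod W$ has constant rank. Its fiber through $y_0$ is locally a connected manifold $\Lambda$ of dimension $d$. Let $T$ be the smallest subtorus with $\Lambda\subset y_0T$. Identify $T$ with $(\C^*)^r$, and let $\xi_1,\ldots,\xi_r$ be the coordinates of $\log(y/y_0)$ on $\Lambda$. By minimality of $T$, they are linearly independent over $\mathbb Q$ modulo constants. Their Jacobian has rank $d$.

The vector $\xi$ lies in $W\cap\Lie T$. The Zariski closure of $\Lambda$ is an irreducible subvariety of $Y\cap y_0T$ through $y_0$, so its dimension is at most $\dim(\lt_{y_0}Y\cap\Lie T)=f_Y(T)$. Ax's theorem now gives $r+d\leq\dim(W\cap\Lie T)+f_Y(T)$.
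\end{proof}

Subtori are invariant under conjugation, so $f_{\overline Y}=f_Y$. We write $f$ for both. Put
\[
d_k=k\dim Y-\dim(Y_1\cdots Y_k).
\]
We prove by induction on $k$ that, for every model $Y$ in every torus, some subtorus $T'$ satisfies
\begin{equation}\label{eq.defect}
d_k\leq kf(T')-\dim T'.
\end{equation}
For a $k$-redundant model this gives $d_k=0$, which is the proposition.

For $k=1$, take $T'=\{1\}$. For $k>1$, let $W=\sum_{i<k}\lt_{y_i}Y_i$ at a very general point $(y_1,\ldots,y_{k-1})$. By~\eqref{eq.tangent}, the generic dimension of $\lt_yY_k\cap W$ is $d_k-d_{k-1}$. Lemma~\ref{lem.ax} gives a subtorus $T$ with
\[
d_k-d_{k-1}\leq f(T)+\dim(W\cap\Lie T)-\dim T.
\]
Let $d'_{k-1}$ be the number $d_{k-1}$ computed for the images of $Y_1,\ldots,Y_{k-1}$ in $\T/T$. The space $W$ has dimension $(k-1)\dim Y-d_{k-1}$. Its image modulo $\Lie T$ has dimension $(k-1)(\dim Y-f(T))-d'_{k-1}$. Subtracting gives $\dim(W\cap\Lie T)$, and hence
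\[
d_k\leq kf(T)-\dim T+d'_{k-1}.
\]
By induction in $\T/T$, there is a subtorus $T'\supset T$ with
\[
d'_{k-1}\leq(k-1)\big(f(T')-f(T)\big)-(\dim T'-\dim T).
\]
Since $f(T')\geq f(T)$, the last two inequalities imply~\eqref{eq.defect}.\qed

\section{Proof of Proposition~\ref{prop.prime}}\label{app.prime}

We show that a factorization would make $V$ a finite quotient of a power of one variety, and that $\PP^{N-1}\times\PP^{N-1}$ is not such a quotient.

The divisors $V_g=\{a\in V:a_g=0\}$, for $g\in E$, are irreducible and distinct, because the matrices $g$ are invertible and pairwise non-proportional. For an irreducible divisor $\Delta\subset V$, let $\supp\Delta$ be the support of its generic point. It equals $E\setminus\{g\}$ if $\Delta=V_g$, and $E$ otherwise. For $w\in\Z^E$, write $\lambda^w=(\lambda^{w_g})_g$.

\begin{lemma}\label{lem.divisor}
Let $\Delta\subset V$ be an irreducible divisor and $w\in\Z^E$. If $\lambda^w\Delta\subset V$ for all $\lambda\in\C^*$, then $w$ is constant on $\supp\Delta$.
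\end{lemma}

\begin{proof}
The closure of $\bigcup_\lambda\lambda^w\Delta$ is irreducible, so it is $\Delta$ or $V$. By Proposition~\ref{prop.spread}, $V$ is not invariant under a one-dimensional subtorus. Hence $\Delta$ is invariant. Its linear span $\mathcal S\subset M_N$ is then invariant under multiplication by $w$. Extend this multiplication from $\mathcal S$ to a linear operator $D$ on $M_N$.

We claim that there are matrices $h_1,h_2$ with
\begin{equation}\label{eq.field}
DQ=h_1Q+Qh_2\qquad\text{for all }Q\in\mathcal S.
\end{equation}
Let $\mathcal T$ be the tangent bundle of $\PP^{N-1}$. The normal bundle of $V$ in $\PP(M_N)$ is $\mathcal T\boxtimes\mathcal T$. Every operator on $M_N$ defines a section of it, and the operators with zero section are exactly those of the form $Q\mapsto h_1Q+Qh_2$. The section of $D$ vanishes on $\Delta$. It therefore equals $Fs$, where $F$ is the equation of $\Delta$, of bidegree $(i,j)$, and $s\in H^0(\mathcal T(-i))\otimes H^0(\mathcal T(-j))$. By the Euler sequence, and since $N\geq3$, every section of $\mathcal T(-i)$ comes from a vector of forms of degree $1-i$. So $Fs$ is the section of an operator $D'$ whose entries, as bilinear forms, are multiples of $F$. Then $D'$ vanishes on $\mathcal S$ and $D-D'$ has zero section. This proves~\eqref{eq.field}.

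The eigenspaces $\mathcal S_c$ of $D$ on $\mathcal S$ are supported on the disjoint sets $\{g:w_g=c\}$, so they form an orthogonal decomposition of $\mathcal S$. Let $Q_g$ be the orthogonal projection of $g^*$ onto $\mathcal S$. Since $\langle Q,Q_g\rangle=\tr(Qg)$ for $Q\in\mathcal S$, the matrix $Q_g$ is orthogonal to $\mathcal S_c$ for $c\neq w_g$. Thus
\begin{equation}\label{eq.weight}
h_1Q_g+Q_gh_2=w_gQ_g.
\end{equation}
The linear equations of $\mathcal S$ are the bilinear forms divisible by $F$. There are two cases.

\emph{Case 1: the bidegree of $F$ is not $(1,0)$ or $(0,1)$.}
Then $\mathcal S=Q_0^\perp$, where either $Q_0=0$, or $\|Q_0\|=1$ and $Q_0$ has rank at least two because $F$ is irreducible. In both situations the operator norm of $Q_0$ is less than one. So $Q_g=g^*-\langle g^*,Q_0\rangle Q_0$ is invertible unless $|\tr(Q_0g)|>1$. By~\eqref{eq.schur}, the exceptional $g$ have measure less than $1/N$. For all other $g$, equation~\eqref{eq.weight} gives $w_g=(\tr h_1+\tr h_2)/N$.

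Now let $\lambda$ tend to $0$ and to $\infty$ in $\lambda^wa$, for generic $a\in\Delta$. The limits are points of $V$ supported on the subsets of $\supp\Delta$ where $w$ is minimal and maximal. By~\eqref{eq.support}, each of these subsets has measure at least $1/N$, so it contains a non-exceptional $g$. Hence the minimum equals the maximum.

\emph{Case 2: the bidegree of $F$ is $(1,0)$ or $(0,1)$.}
Up to transposition, $\mathcal S=\{Q:Qv=0\}$ for a unit vector $v$. Invariance of $\mathcal S$ implies that $h_2$ preserves $\C v$. Let $\alpha_1,\ldots,\alpha_N$ be the eigenvalues of $h_1$, and $\beta_1,\ldots,\beta_{N-1}$ those of $h_2$ on $\C^N/\C v$. Every sum $\alpha_i+\beta_j$ is an eigenvalue of $D$ on $\mathcal S$, and so is a value of $w$. After adding opposite scalars to $h_1$ and $h_2$, we may assume that all $\alpha_i$ and $\beta_j$ are real.

Each $Q_g=g^*(1-vv^*)$ is injective on $\C^N/\C v$. By~\eqref{eq.weight}, the multiset $\{w_g-\beta_j\}_j$ is contained in $\{\alpha_i\}_i$. Choosing $g$ with $w_g=\max\alpha+\max\beta$ shows that all $\beta_j$ are equal. Then, for every $g$, the number $w_g-\beta_1$ occurs at least $N-1$ times among the $\alpha_i$. Since $N\geq3$, the function $w$ is constant.
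\end{proof}

Suppose now that $V^\circ=W_1\cdots W_m$ is a factorization into $m\geq2$ models of positive dimension, with $m$ maximal. Then every $W_i$ is prime. Let $\widehat W_i$ be the closure of $W_i$ in $\PP(\C^E)$, and $\widetilde W_i$ its normalization.

\subsection*{Step 1. Multiplication is a finite morphism $\prod_i\widehat W_i\to V$}
Let $\widetilde V$ be the normalization of $V$ in the function field of $\prod_iW_i$. It is finite over $V$ and carries rational maps $p_i$ to $W_i$, whose product is the map to $V$. Let $B\subset\widetilde V$ be an irreducible divisor, and let the divisor $\Delta\subset V$ be its image. Let $w_i\in\Z^E$ list the orders along $B$ of the homogeneous coordinates $p_{i,g}$ of $p_i$.

Take a small disc with parameter $\varepsilon$, transversal to $B$ at a general point, and let $a\in\Delta$ be the image of its center. For $\lambda\in\C^*$, the points
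\[
p_i(\lambda\varepsilon)\prod_{j\neq i}p_j(\varepsilon)
\]
lie in $V$ and converge to $\lambda^{w_i}a$ as $\varepsilon\to0$. By Lemma~\ref{lem.divisor}, $w_i$ is constant on $\supp\Delta$. We rescale the coordinates so that this constant is zero. If $\Delta=V_g$, then $w_{i,g}\geq0$. Indeed, otherwise $p_i(\varepsilon)$ converges to the coordinate point with support $\{g\}$. Multiplying by fixed points of the other factors would put that point in $V$, contrary to~\eqref{eq.support}.

Consider the rational sections
\[
s_{g_1,\ldots,g_m}=a_h\prod_i\frac{p_{i,g_i}}{p_{i,h}}
\]
of the pull-back of $\mathcal O(1)$ to $\widetilde V$. They do not depend on $h\in E$. Taking $h\in\supp\Delta$ shows that they have no pole along $B$. Since $B$ is arbitrary and $\widetilde V$ is normal, they are regular. They include the sections $s_{g,\ldots,g}=a_g$, which have no common zero. So they define a morphism from $\widetilde V$ onto the Segre embedding of $\prod_i\widehat W_i$, and the products $p_{1,g}\cdots p_{m,g}$ have no common zero on $\prod_i\widehat W_i$. Multiplication is thus a morphism given by sections of an ample line bundle, and so it is finite.

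\subsection*{Step 2. The covering is Galois}
Let $\Gamma$ be the group of automorphisms of $\prod_iW_i$ of the following form: for a permutation $\pi$ and elements $c_i\in\T$ with $c_iW_i=W_{\pi(i)}$ and $\prod_ic_i=1$, place $c_ip_i$ in position $\pi(i)$. These automorphisms preserve the product, so $\Gamma$ is finite. We claim that it is transitive on generic fibers.

Let $(p_i)$ and $(p_i')$ be preimages of the same generic point. By Propositions~\ref{prop.dimension} and~\ref{prop.spread}, we may apply Proposition~\ref{prop.refine} to a translate of $V^\circ$. We take $Y_1=p_i^{-1}W_i$ and $Z_1=(p_j')^{-1}W_j$, and let $Y_2,Z_2$ be the products of the remaining translated factors. Since $Y_1$ and $Z_1$ are prime, either $Y_1=Z_1$ or $Y_1\subset Z_2$. The second alternative gives
\[
\lt_{p_i}W_i\subset\bigoplus_{l\neq j}\lt_{p'_l}W_l,
\]
which cannot hold for all $j$. So $p_i^{-1}W_i=(p'_{\pi(i)})^{-1}W_{\pi(i)}$ for some $\pi(i)$. The spaces $\lt_{p_i}W_i$ are independent, so $\pi$ is a permutation. The element of $\Gamma$ with $c_i=p'_{\pi(i)}/p_i$ sends $(p_i)$ to $(p_i')$, which proves the claim.

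By Step~1, the map $(\prod_i\widetilde W_i)/\Gamma\to V$ is finite, and by the claim it is birational. Since $V$ is smooth, it is an isomorphism.

\subsection*{Step 3. The factors are translates of one curve}
Fix $g\in E$. For each $i$, the coordinate $p_{i,g}$ vanishes on some divisor of $\widetilde W_i$. So the preimage of $V_g$ has a component pulled back from the $i$-th factor. Since $V_g$ is irreducible, $\Gamma$ permutes the components of its preimage transitively. Hence $\Gamma$ permutes the factors transitively, and all $W_i$ are translates of one model $W$.

Let $G=\{t\in\T:tW=W\}$. After translating the factors, we have
\[
V\cong\widetilde W^m/\Gamma,\qquad\Gamma=\Big\{(t_i)\in G^m:\prod_it_i=1\Big\}\rtimes S_m.
\]
In particular $G$ is finite. It acts freely on $W$. So the stabilizer of a general point of the diagonal $p_1=p_2$ is generated by one transposition, whose fixed locus has codimension $\dim W$. The quotient of a manifold by an involution is smooth at a fixed point only if the fixed locus has codimension one there. Hence $\dim W=1$ and $m=n$.

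\subsection*{Step 4. The contradiction}
The group $G$ acts faithfully on $V$ by multiplication, and
\[
V/G\cong\widetilde W^n/(G^n\rtimes S_n)=\Sym^nC,\qquad C=\widetilde W/G.
\]
Since $V$ is rational, the induced map from $V$ to the Jacobian of the smooth curve $C$ is constant. Therefore $C\cong\PP^1$ and $V/G\cong\PP^n$.

Let $G'\subset G$ be the subgroup, of index at most two, that preserves both rulings of $V\cong\PP^{N-1}\times\PP^{N-1}$. An automorphism that exchanges the rulings has a fixed locus of dimension at most $N-1\leq n-2$. So $V/G'\to\PP^n$ is unramified in codimension one. By purity of the branch locus and simple connectedness of $\PP^n$, we get $G'=G$.

The projection $V\to\PP^{N-1}$ now descends to a surjective morphism $\PP^n\to\PP^{N-1}/G$. This is impossible, because $0<N-1<n$ and every non-constant morphism from $\PP^n$ to a projective variety is finite. Hence $V^\circ$ is prime.\qed

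\end{document}
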